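# A minimax dichotomy for average treatment effect estimation with discrete adjustment and an arbitrary effect class

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which restrictions on effect heterogeneity make the average treatment effect estimable when the number of adjustment cells $d$ exceeds the sample size $n$. Cell masses, propensities and baseline means are arbitrary, subject to fixed overlap and moment bounds. The cell effect is a function of an observed modifier and belongs to a known class $\mathcal F$, which need not be smooth, convex or finite-dimensional. Let $\mathfrak G_m(\mathcal F)$ be the worst-case Gaussian average of $\mathcal F$ on $m$ points.

Under a mild normalization there are only two cases. If $\mathfrak G_m(\mathcal F)\to0$, consistent estimation is possible exactly when $d=o(n^2)$, as for a constant effect. Otherwise the minimax risk has the same order as with no restriction, and consistency requires $d=o(n\log n)$. For $n\le d\le n^2$ the minimax mean-squared error is $\mathfrak G_{\lceil n^2/d\rceil}(\mathcal F)^2$ up to logarithmic factors.

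Two families are resolved including the logarithms. For effects that depend on $s$ subgroups, with $d\ge s\log^5(es)$, the risk has order

$$\frac1n+\min\Big\{1,\frac{sd}{n^2\log(es)}\Big\}.$$

For rough Hölder effects, the effective sample size is $(n^2/d)\log(en^2/d)$. The scale of the restriction also matters: a known common odds ratio other than one does not improve the unrestricted rate.

## 1 Introduction

Adjusting for many discrete covariates can produce more cells than observations, and most cells then contain no treated-control comparison. With nothing assumed about the effect, the average treatment effect is consistently estimable exactly when $d=o(n\log n)$. If the effect is constant, the threshold moves to $d=o(n^2)$ [Zeng et al., 2024, Tan and Syrgkanis, 2026]. CausalSmith [2026] connects these models by bounding the deviation of each cell effect from the average. Any fixed positive bound returns the threshold to $n\log n$, so the gain from homogeneity looks fragile.

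Applied analyses more often assume that heterogeneity is simple than that it is small. The effect may differ across subgroups, increase with age, or vary smoothly with a few modifiers, while the confounding remains arbitrary. This paper shows that the $n^2$ threshold survives all such assumptions. It holds for a fixed effect class precisely when the Gaussian averages of the class vanish, and no fixed class has a threshold strictly between $n\log n$ and $n^2$.

The mechanism is as follows. When $d\ge n$, there may be only about $n^2/d$ pairs of observations that share a cell, and these collisions carry all the unconfounded evidence about the effect. A light cell of mass $p_k$ produces collisions at a rate proportional to $p_k^2$, whereas the target weights that cell by $p_k$. The masses cannot be estimated individually, so the collisions have to be reweighted using the effect class. The Gaussian average measures the imbalance that remains.

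The converse faces an obstacle: the sample may contain polynomially many collisions, and each gives an unbiased contrast. The proof neutralizes them with a signed mixture of cell masses that has substantial total mass but almost no collisions. A combinatorial argument then embeds this construction in any class with a large Gaussian average. The sharp logarithms come from a refinement of the mixture and from an estimator that extrapolates matching estimates in the sample size.

Section 2 discusses earlier work, and Section 3 defines the model. Sections 4 and 5 give the upper and lower bounds, which Section 6 combines. Section 7 describes what remains open. The proofs are in the appendices.

**Theorem map.** Theorem 1 is the *upper bound for every class*, and Theorem 2 gives the *logarithmic improvements*. Theorem 3 is the *converse*. Theorem 4, the *dichotomy and bracket*, is the main result. Theorem 5 gives *exact orders* for subgroup and Hölder effects. Proposition 1 treats nonlinear effect scales.

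## 2 Related work

Zeng et al. [2024] introduced the minimax problem for a large discrete confounder. They proved the lower bound $1/n+d^2/(n\log n)^2$ without restrictions and the rate $1/n+d/n^2$ for a constant effect. Tan and Syrgkanis [2026] report an estimator attaining the first bound. CausalSmith [2026], the starting point of this paper, treats real outcomes and brackets the risk under a heterogeneity radius.

| | Zeng et al. [2024], CausalSmith [2026] | This paper |
|---|---|---|
| Effect restriction | sup-norm distance from a constant | a general function class |
| Rate determined by | the radius | the Gaussian average |
| Consistency for all $d=o(n^2)$ | vanishing radius | $\mathfrak G_m(\mathcal F)\to0$ |
| Exact orders | endpoints, fixed radii, several boundary regimes | subgroup, monotone, kernel and Hölder effects |

Gao and Han [2020] and Kennedy et al. [2024] exploit an effect that is smoother than the nuisance functions. Their target is the conditional effect, and their nuisance functions are smooth. Here the nuisance values in different cells are unrelated.

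The first estimator below is a minimax linear estimator in the tradition of Donoho [1994], Kallus [2020], Armstrong and Kolesár [2021] and Hirshberg and Wager [2021]. Kwon and Sun [2025] use this approach under a bound on heterogeneity. Bounding the optimized imbalance by that of infeasible inverse-probability weights is also an idea from this literature. What is new is the rate under collision sampling and the proof that no estimator improves on it by more than logarithmic factors.

Extrapolation in the sample size goes back to Good and Toulmin [1956]. Its logarithmic reach in the species problem was established by Orlitsky et al. [2016] and studied by complex-analytic methods in Polyanskiy and Wu [2019]. The converse builds on Chebyshev moment matching [Wu and Yang, 2019] and on the confounded sign mixture used for constant effects by Zeng et al. [2024] and CausalSmith [2026]. The counting argument in Lemma 4 is that of Alon et al. [1997], adapted to retain the function values.

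## 3 Setup and assumptions

The data are $n$ independent copies of $(X,A,Y)$, with $X\in\{1,\dots,d\}$, $A\in\{0,1\}$ and $Y\in\mathbb R$. Write

$$p_k=P(X=k),\qquad \pi_k=P(A=1\mid X=k),\qquad \mu_{ak}=E[Y\mid A=a,X=k].$$

The cell effect is $\tau_k=\mu_{1k}-\mu_{0k}$, and the target is $\tau(P)=\sum_kp_k\tau_k$. Constants $c,C$, and those implicit in $\asymp$, depend only on the overlap parameter $\epsilon\in(0,1/2)$ unless stated otherwise. Put $\kappa=1/2-\epsilon$. Conditions on cells apply only when $p_k>0$.

**Assumption 1 (Identification).** $Y=Y(A)$ and $(Y(0),Y(1))\perp A\mid X$.

**Assumption 2 (Fixed overlap).** $\epsilon\le\pi_k\le1-\epsilon$.

**Assumption 3 (Outcome scale).** $|\mu_{ak}|\le M/2$ and $\operatorname{Var}(Y\mid A=a,X=k)\le M^2$.

Each cell has a known modifier value $z_k$ in a set $\mathcal Z$, and different cells may share a value. Let $\mathcal F$ be a nonempty class of functions from $\mathcal Z$ to $[-1,1]$.

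**Assumption 4 (Effect class).** There is $f\in\mathcal F$ such that $\tau_k=Mf(z_k)$ for all $k$.

The lower bounds use one further condition.

**Assumption 5 (Normalization).** The class $\mathcal F$ contains the constants in $[-\kappa,\kappa]$. In addition, either $\kappa\mathcal F\subseteq\mathcal F$, or every member of $\mathcal F$ is bounded by $\kappa$ in absolute value.

**Role of the assumptions.** Assumptions 1–3 define the unrestricted model of CausalSmith [2026]. Assumption 4 constrains only the contrast between arms. Assumption 5 leaves the level of the effect unknown and leaves room for confounding. Some room is needed, because an effect of $\pm M$ determines both arm means. Any convex class containing the stated constants qualifies.

**Definition 1 (Minimax risk).** Let $\mathcal P(\mathcal F,\mathbf z)$ be the laws satisfying Assumptions 1–4 for $\mathbf z=(z_1,\dots,z_d)$. Define

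$$\mathsf R_{n,d}(\mathcal F)=\sup_{\mathbf z\in\mathcal Z^d}\ \inf_T\ \sup_{P\in\mathcal P(\mathcal F,\mathbf z)}E_P\{T-\tau(P)\}^2 .$$

**Definition 2 (Gaussian average).** For independent standard normal variables $g_i$, let

$$\mathfrak G_m(\mathcal F)=\sup_{x_1,\dots,x_m\in\mathcal Z}E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^mg_if(x_i)\Big|.$$

The benchmarks are as follows.

| Symbol | Name | Definition |
|---|---|---|
| $b_{n,d}$ | constant-effect rate | $1/n+\min(1,d/n^2)$ |
| $r_{n,d}$ | unrestricted rate | $1/n+\min\{1,d^2/(n^2\log^2(en))\}$ |
| $\bar n$ | collision sample size | $n^2/d$ |
| $m_{n,d}$ | complexity index | $\lceil\min(d,\bar n)\rceil$ |
| $\rho_{n,d}(\mathcal F)$ | complexity remainder | $\min(1,d/n)\,\mathfrak G_{m_{n,d}}(\mathcal F)$ |

One external result is used, and only for upper bounds of order $r_{n,d}$.

**Fact 1** [CausalSmith, 2026, Theorem 1 and Lemma 1]. *Some estimator has mean-squared error at most $CM^2r_{n,d}$ under every law satisfying Assumptions 1–3.*

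## 4 Estimators and upper bounds

Let $N_{ak}$ be the number of observations in arm $a$ of cell $k$, and let $N_k=N_{0k}+N_{1k}$. A cell is *crossed* if $I_k=\mathbf 1\{N_{0k}N_{1k}>0\}$ equals one. For a crossed cell, put

$$D_k=\overline Y_{1k}-\overline Y_{0k},\qquad v_k=1/N_{0k}+1/N_{1k}.$$

Set both quantities to zero in other cells.

**Algorithm 1 (Balanced collision estimator).**

1. Among weights $w$ supported on crossed cells, minimize
$$\Omega(w)^2=\sup_{f\in\mathcal F}\Big\{\sum_k(w_k-N_k/n)f(z_k)\Big\}^2+\sum_kw_k^2v_k .$$
2. Let $\widehat w$ be the minimizer, which is unique by strict convexity, and put $\widehat\Omega=\Omega(\widehat w)$.
3. Output $T^{\rm bal}=\sum_k\widehat w_kD_k$, clipped to $[-M,M]$.

The algorithm does not use $d$ or $\epsilon$.

**Theorem 1 (Upper bound for every class).** *For all $n,d,\mathcal F,\mathbf z$ and $P\in\mathcal P(\mathcal F,\mathbf z)$,*

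$$E\{T^{\rm bal}-\tau(P)\}^2\le 2M^2\big(1/n+E\widehat\Omega^2\big)\le CM^2\{b_{n,d}+\rho_{n,d}(\mathcal F)^2\}.$$

*For every $x>0$, the interval $T^{\rm bal}\pm xM(\widehat\Omega+n^{-1/2})$ has coverage at least $1-2/x^2$.*

The second estimator combines matching estimates computed from thinned samples. If each observation is retained with probability $t$, the bias extends to a holomorphic function of $w=t^2$ that is controlled on the right half-plane. The next lemma extrapolates such functions toward $w=\infty$.

**Lemma 1 (Extrapolation coefficients).** *There is an absolute constant $C_*$ with the following property. For each integer $K\ge1$ there are $t_1,\dots,t_{5K}\in[1/2,1]$ and real $c_i$, with $\sum c_i=1$ and $\sum|c_i|\le C_*^K$, such that for every $F$ holomorphic on $\{\operatorname{Re}w>0\}$:*

*(a) if $|F(w)|\le(\operatorname{Re}w)^{-1/2}$, then $|\sum_ic_iF(t_i^2)|\le C_*K^{-1/2}$;*

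*(b) if $|F(w)|\le|w|(\operatorname{Re}w)^{-1-\theta}$ with $0\le\theta<1/2$, then $|\sum_ic_iF(t_i^2)|\le C_\theta K^{-\theta}$.*

**Algorithm 2 (Extrapolated matching).** The inputs are $K$ and a finite nested sequence of partitions of $\mathcal Z$.

1. Draw independent $n_1,n_2\sim\mathrm{Poi}(n/4)$. If $n_1+n_2>n$, output zero. Otherwise take disjoint subsamples of these sizes.
2. From the first subsample, compute $N_k,I_k,D_k$ and the unmatched counts $u_k=N_k(1-I_k)$.
3. Thin the second subsample with retention probability $t$. Find the smallest partition set that contains $z$ and the modifier of a cell crossed in this thinned sample. Let $\widehat f(z;t)$ be the average of the contrasts of its crossed cells, or zero if there is no such set.
4. Output the following statistic, clipped to $[-M,M]$:
$$T^{\rm ext}=\frac4n\sum_k\Big\{N_kI_kD_k+u_k\sum_ic_i\widehat f(z_k;t_i)\Big\}.$$

Averaging over the auxiliary randomness gives a nonrandomized estimator with no larger risk.

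Let $\mathcal S_s$ be the class of all functions from $\{1,\dots,s\}$ to $[-1,1]$. Let $\mathcal H_{\alpha,q}$ be the class of functions $f:[0,1)^q\to[-1,1]$ with $|f(z)-f(z')|\le\|z-z'\|_\infty^\alpha$. Constants in statements about $\mathcal H_{\alpha,q}$ may depend on $\alpha$ and $q$.

**Theorem 2 (Logarithmic improvements).** *With the inputs specified in the proof, the risk of $T^{\rm ext}$ satisfies the following bounds for every $\mathbf z$.*

*(a) Over $\mathcal P(\mathcal S_s,\mathbf z)$, it is at most $CM^2[1/n+\min\{1,sd/(n^2\log(es))\}]$.*

*(b) If $0<\alpha\le1$, $\alpha<q/2$ and $n\le d\le n^2$, then over $\mathcal P(\mathcal H_{\alpha,q},\mathbf z)$ it is at most $CM^2\{\bar n\log(e\bar n)\}^{-2\alpha/q}$.*

## 5 Lower bounds and cube embeddings

The hard laws have two-valued outcomes and consist of blocks of $B$ cells. Their cell masses come from the following signed mixture. For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value.

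**Lemma 2 (Mass without collisions).** *Let $B\ge1$ and $K\ge2$ be integers, and let $\lambda_0>0$. Suppose that either*

*(i) $\lambda_0\le1/(100K\sqrt B)$, or*

*(ii) $B\ge K^2$ and $\lambda_0\le\min\{1/(20\sqrt{BK}),\,1/(50K^3)\}$.*

*Then there is a finitely supported signed measure $\Gamma$ on $[0,\infty)^B$ of total mass one such that, writing $\Lambda$ for the sum of the coordinates,*

$$\|\Gamma\|\le5,\qquad\int\Lambda\,d\Gamma\ge B\lambda_0/2,\qquad\int\Lambda^2\,d|\Gamma|\le70(B\lambda_0)^2 .$$

*The signed law $\int\bigotimes_{k=1}^B\mathrm{Poi}(\lambda_k)\,d\Gamma$, restricted to count vectors with some entry at least two, has norm at most $5e^{-K/2}$.*

Case (ii) produces the sharp logarithm. It varies the collision rate while holding the expected mass of the block fixed.

Set $M=1$ and let $Y\in\{-1/2,1/2\}$. A *type* is a triple $(\pi,\mu_0,\mu_1)\in[\epsilon,1-\epsilon]\times[-1/2,1/2]^2$. Two finitely supported distributions $\mathsf T_0,\mathsf T_1$ on types form a *$\gamma$-confounded pair* if both of the following hold:

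- they induce the same law for a single observation $(A,Y)$;
- the mean of $\mu_1-\mu_0$ under $\mathsf T_1$ exceeds its mean under $\mathsf T_0$ by at least $\gamma$.

**Lemma 3 (Block converse).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $(\mathsf T_{j0},\mathsf T_{j1})$, $j\le s$, be $\gamma$-confounded pairs, with $\gamma^2s\ge C_0$. Put $K=\lceil2\log(100s)\rceil$. Let $B$ and $\lambda_0$ satisfy a hypothesis of Lemma 2, with $sB\lambda_0\le n$.*

*Consider laws with arbitrary masses on $s$ blocks of $B$ cells and one additional cell of a prescribed type. Require that, for some $\omega\in\{0,1\}^s$, all types in block $j$ lie in the support of $\mathsf T_{j\omega_j}$. Under one of these laws, any given estimator errs by at least $c_0\gamma sB\lambda_0/n$ with probability at least $0.4$.*

To apply this lemma, the class must allow effects to be switched independently across blocks. Ordinary shattering does not suffice, because the precise values of $f$ could reveal the hypothesis. The following definition fixes those values to within a statistically invisible error.

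**Definition 3 (Cube).** The class $\mathcal F$ has a *$(D,\gamma)$-cube* at sample size $n$ if there are $x_1,\dots,x_D\in\mathcal Z$ and levels $y_j^0,y_j^1\in[-\kappa,\kappa]$, with $y_j^1-y_j^0\ge\gamma$, such that each $\omega\in\{0,1\}^D$ has an $f_\omega\in\mathcal F$ satisfying

$$|f_\omega(x_j)|\le\kappa,\qquad|f_\omega(x_j)-y_j^{\omega_j}|\le\delta_n:=\kappa/(10n)\qquad(j\le D).$$

**Theorem 3 (Cube converse).** *Suppose that $\mathcal F$ contains the constants in $[-\kappa,\kappa]$. Then $\mathsf R_{n,d}(\mathcal F)\ge cM^2b_{n,d}$. If $\mathcal F$ also has a $(D,\gamma)$-cube with $1\le D\le d$, then*

$$\mathsf R_{n,d}(\mathcal F)\ge cM^2\gamma^2\min\Big\{1,\frac{Dd}{n^2\log^2(eD)}\Big\}.$$

*When $d\ge D\log^5(eD)$, the factor $\log^2(eD)$ can be replaced by $\log(eD)$.*

**Lemma 4 (Finding a cube).** *Suppose that every $f\in\mathcal F$ satisfies $|f|\le\kappa$. Restrict $\mathcal F$ to $m$ points and round each value toward zero to the grid $\delta_n\mathbb Z$. Let $W$ be a nonempty set of the resulting vectors whose pairwise sup-distances are at least $\gamma$. Then $\mathcal F$ has a $(D,\gamma)$-cube with $0\le D\le m$ and $\log|W|\le CD\log^2(emn)$.*

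## 6 Main bracket and matched regimes

**Theorem 4 (Dichotomy and bracket).** *Under Assumption 5, for all $n,d\ge1$,*

$$cM^2\Big\{b_{n,d}+\frac{\rho_{n,d}(\mathcal F)^2}{\log^6(en)}\Big\}\le\mathsf R_{n,d}(\mathcal F)\le CM^2\{b_{n,d}+\rho_{n,d}(\mathcal F)^2\}.$$

*These constants do not depend on $\mathcal F$. For a fixed class, exactly one of the following holds.*

*(a) $\mathfrak G_m(\mathcal F)\to0$. Then $\mathsf R_{n,d_n}(\mathcal F)\to0$ if and only if $d_n=o(n^2)$.*

*(b) $\inf_m\mathfrak G_m(\mathcal F)>0$. Then $\mathsf R_{n,d}(\mathcal F)\asymp M^2r_{n,d}$, with constants depending also on this infimum. In particular, the risk vanishes if and only if $d_n=o(n\log n)$.*

The dichotomy has no logarithmic gap. Its dividing condition is the usual condition for distribution-free uniform convergence over $\mathcal F$. Some gap in the bracket is unavoidable: for the class of all bounded functions on an infinite set and $d=n$, the remainder $\rho_{n,d}$ has constant order while the risk has order $1/\log^2n$.

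**Theorem 5 (Exact orders).**

*(a) If $d\ge s\log^5(es)$, then*

$$\mathsf R_{n,d}(\mathcal S_s)\asymp M^2\Big[\frac1n+\min\Big\{1,\frac{sd}{n^2\log(es)}\Big\}\Big].$$

*(b) If $0<\alpha\le1$, $\alpha<q/2$ and $n\log^3(en)\le d\le n^2$, then*

$$\mathsf R_{n,d}(\mathcal H_{\alpha,q})\asymp M^2\Big\{\frac{n^2}{d}\log\frac{en^2}{d}\Big\}^{-2\alpha/q}.$$

Table 1 collects consequences. Each class is bounded by one and is enlarged to contain the constants.

| Effect class | Risk divided by $M^2$ | Status |
|---|---|---|
| Monotone in a scalar modifier | $b_{n,d}$ | exact order |
| Unit ball of a reproducing kernel Hilbert space, kernel at most one | $b_{n,d}$ | exact order |
| Contained in an $s$-dimensional linear space | $1/n+sd/n^2$ | upper bound |
| $s$ subgroups | $1/n+\min\{1,sd/(n^2\log(es))\}$ | exact in the range of Theorem 5 |
| Rough Hölder | $\{\bar n\log(e\bar n)\}^{-2\alpha/q}$ | exact in the range of Theorem 5 |
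| Within $\sigma$ of a constant | $b_{n,d}+\sigma^2\min(1,d^2/n^2)$ | upper bound |

*Table 1: Rates for particular effect classes.*

The first two rows use the standard bound $\mathfrak G_m\le C/\sqrt m$. These infinite-dimensional models therefore cost no more, in order, than a constant effect. The third row uses $\mathfrak G_m\le C\sqrt{s/m}$ and requires no eigenvalue condition. The last uses $\mathfrak G_m\le m^{-1/2}+\sigma$ and is within a factor $\log^2(en)$ of the lower benchmark in CausalSmith [2026].

### 6.1 Homogeneity on other scales

Assumption 4 concerns differences of means. A common odds ratio, probit shift or hazard ratio instead imposes a nonlinear relation between the arm means. Such measures are noncollapsible [see Greenland et al., 1999]. The block converse shows that they give no improvement in rate, even when the common nonnull effect is known.

**Proposition 1 (Nonlinear relations).** *Let $g$ be a non-affine function from a subinterval of $[-1/2,1/2]$ into $[-1/2,1/2]$. For $d\ge2$, the minimax risk under Assumptions 1–3 and the restriction $\mu_{1k}/M=g(\mu_{0k}/M)$ has order $M^2r_{n,d}$. The constants depend on $\epsilon$ and $g$, and the lower bound holds for binary outcomes.*

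## 7 Discussion and limitations

With sparse cells, the complexity of the conditional effect governs the difficulty of estimating its average. Large heterogeneity of a simple form can leave the constant-effect rate intact. Unstructured heterogeneity of any fixed size removes the gain.

### 7.1 Future work

The general bracket leaves a factor $\log^6(en)$, which is unlikely to be optimal. For subgroups with $s\le d<s\log^5(es)$, Theorems 2 and 3 differ by a factor $\log(es)$. It is also open whether the logarithmic gain for subgroups extends to every $s$-dimensional linear model.

### 7.2 Limitations

The class is known and overlap is fixed. The upper bounds hold for every assignment of modifiers to cells, whereas the lower bounds use a least favorable assignment. For subgroups, equally sized groups are least favorable. Algorithm 1 is a convex program, but evaluating its objective requires optimization over $\mathcal F$ and can be expensive.

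# Appendices

All proofs take $M=1$, by rescaling. Clipping cannot increase the error, because $|\tau(P)|\le1$.

## A Proofs for upper bounds

**Lemma 5 (Weighted Gaussian averages).** *For $x\in\mathbb R^d$ and $m\ge1$,*

$$E\sup_{f\in\mathcal F}\Big\{\sum_kg_kx_kf(z_k)\Big\}^2\le C\,\mathfrak G_m(\mathcal F)^2\big(\|x\|_1^2+m\|x\|_2^2\big).$$

*Proof.* Let $H(x)=E\sup_f|\sum_kg_kx_kf(z_k)|$. This seminorm is even in each coordinate, so it is nondecreasing in each $|x_k|$. Sort the coordinates by decreasing absolute value and divide them into groups of $m$.

Each group after the first contributes at most $m\mathfrak G_m$ times its largest absolute entry. This is at most $\mathfrak G_m$ times the $\ell_1$ norm of the preceding group. Together these groups contribute at most $\mathfrak G_m\|x\|_1$.

In the first group, put $h_k=\lceil mx_k^2/\|x\|_2^2\rceil$. Then $\sum h_k\le2m$ and $|x_k|\le\|x\|_2\sqrt{h_k/m}$. The variable $\sqrt{h_k}\,g_k$ is distributed as a sum of $h_k$ standard normals. Repeating $z_k$ that many times bounds the contribution by $2\sqrt m\,\|x\|_2\mathfrak G_m$.

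Finally, the Gaussian Poincaré inequality bounds the variance of the supremum by $\sup_f\sum_kx_k^2f(z_k)^2\le(\pi/2)H(x)^2$. ∎

**Lemma 6 (Cell moments).** *Suppose that $N_{0k}$ and $N_{1k}$ are independent Poisson variables with means $\lambda_k(1-\pi_k)$ and $\lambda_k\pi_k$. With $u_k=N_k(1-I_k)$,*

$$EI_k\ge c\min(1,\lambda_k^2),\qquad Eu_k\le\lambda_ke^{-\epsilon\lambda_k},\qquad Eu_k^2\le C,\qquad E[N_k^2v_k]\le C\lambda_k .$$

*Proof.* Drop the index $k$. The first bound follows from $EI\ge(1-e^{-\epsilon\lambda})^2$. The next two follow from independence and the identity $u=N_1\mathbf 1\{N_0=0\}+N_0\mathbf 1\{N_1=0\}$.

On a crossed cell, $N^2v\le2N+2N_0^2/N_1+2N_1^2/N_0$. The last bound then follows from $EN_a^2\le\lambda+\lambda^2$ and $E[\mathbf 1\{N_a>0\}/N_a]\le\min\{1,2/(\epsilon\lambda)\}$. ∎

**Proof of Theorem 1.** Put $\tau_n=\sum_kN_k\tau_k/n$. Given all $(X_i,A_i)$, the contrasts in crossed cells are independent, with means $f(z_k)$ and variances at most $v_k$. Hence the conditional mean square of $\sum_k\widehat w_kD_k-\tau_n$ is at most $\widehat\Omega^2$. Also $E(\tau_n-\tau)^2\le1/n$. This proves the first inequality, and Markov's inequality gives the coverage statement.

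It remains to bound $E\widehat\Omega^2$. If $d>n^2$, the choice $w=0$ gives $\widehat\Omega\le1$, which suffices. Assume that $d\le n^2$.

*Step 1: Poissonization.* Extend the sample to an infinite independent sequence. Let $\widehat\Omega_l$ be the minimum computed from the first $l$ observations, keeping the divisor $n$. Adding observations preserves feasibility of the weights and decreases their variance term. Therefore

$$\widehat\Omega_n\le\widehat\Omega_l+(n-l)/n\qquad(l\le n).$$

Take an independent $l\sim\mathrm{Poi}(n)$. Since $P(l\le n)\ge1/2$, it follows that $E\widehat\Omega_n^2\le4E\widehat\Omega_l^2+4/n$. In the Poisson sample the cells are independent, with $\lambda_k=np_k$.

*Step 2: comparison weights.* For cells of positive mass, put

$$nw_k=\Big(N_k+\frac{Eu_k}{EI_k}\Big)I_k,\qquad\Delta_k=nw_k-N_k=\frac{Eu_k}{EI_k}I_k-u_k .$$

The $\Delta_k$ are independent and centered. Lemma 6 gives

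$$E|\Delta_k|\le C\min(1,\lambda_k),\qquad E\Delta_k^2\le C,\qquad E\sum_kw_k^2v_k\le C(n+d)/n^2.$$

Consequently $E\|\Delta\|_2^2\le Cd$ and $E\|\Delta\|_1^2\le C\{(n\wedge d)^2+d\}$.

*Step 3: imbalance.* Apply Gaussian symmetrization, and then apply Lemma 5 conditionally on $\Delta$ with $m=m_{n,d}$. This gives

$$E\sup_f\Big\{\sum_k\Delta_kf(z_k)\Big\}^2\le C\mathfrak G_m^2\{(n\wedge d)^2+md\}.$$

Since $d\le n^2$, we have $md\le2(n\wedge d)^2$. Dividing by $n^2$ completes the proof. ∎

**Proof of Lemma 1.** Map the unit disc onto the half-plane by $w(\zeta)=(1+\zeta)/(1-\zeta)$, so that $\operatorname{Re}w=(1-|\zeta|^2)/|1-\zeta|^2$. Put $G_F(\zeta)=F(w(\zeta))/(1-\zeta)$. The hypotheses in (a) and (b) give, respectively,

$$|G_F|\le(1-|\zeta|^2)^{-1/2},\qquad|G_F|\le2|1-\zeta|^{2\theta}(1-|\zeta|^2)^{-1-\theta}.$$

Let $\varrho=1-1/(2K)$. For $G=\sum_kG_k\zeta^k$, define

$$\Phi(G)=\sum_{k<K}(1-k/K)\varrho^kG_k .$$

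This is the average of $G(\varrho e^{i\varphi})$ against the Fejér kernel. That kernel is nonnegative, has mean one, and is at most $C\min\{K,1/(K\varphi^2)\}$. In case (a), it follows that $|\Phi(G_F)|\le\sqrt{2K}$. In case (b), the integrand is at most $CK^{1+\theta}(K^{-1}+|\varphi|)^{2\theta}$. Since $2\theta<1$, this gives $|\Phi(G_F)|\le C_\theta K^{1-\theta}$. For $F\equiv1$, write $G^\circ=1/(1-\zeta)$. Then $\Phi(G^\circ)\ge(K+1)/4$.

Let $\mathcal I$ denote Lagrange interpolation at $\zeta_i=-i/(50K)$, $i=1,\dots,5K$. Hermite's remainder formula on the circle of radius $1/2$ gives

$$\max_{|\zeta|=1/10}|G-\mathcal IG|\le\tf54\,2^{-5K}\max_{|\zeta|=1/2}|G|.$$

Cauchy's coefficient estimates then give $|\Phi(G-\mathcal IG)|\le\max_{|\zeta|=1/2}|G|/16$. In particular, $\Phi(\mathcal IG^\circ)\ge K/4$.

Put $t_i=\sqrt{w(\zeta_i)}$ and define the $c_i$ by

$$\sum_ic_iF(t_i^2)=\Phi(\mathcal IG_F)/\Phi(\mathcal IG^\circ).$$

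The coefficients are real and sum to one, and (a) and (b) follow from the bounds above. With $J=5K$, the $i$th Lagrange basis polynomial is bounded on the unit circle by $(11J)^{J-1}/\{(i-1)!\,(J-i)!\}\le C^J$. This proves the bound on $\sum|c_i|$. ∎

For Algorithm 2, put $\lambda_k=np_k/4$. The probability that cell $k$ is not crossed after thinning is

$$\chi_k(t)=1-(1-e^{-t\lambda_k\pi_k})(1-e^{-t\lambda_k(1-\pi_k)}),$$

which is an entire function of $t$. For $Q\subseteq\mathcal Z$, let $d_Q$ be the number of cells with $z_k\in Q$. Let $\Lambda_Q=\sum\lambda_k$ and $\beta_Q(t)=\prod\chi_k(t)$, both taken over those cells.

**Lemma 7 (Sector bound).** *If $t=|t|e^{i\phi}\ne0$ with $|\phi|<\pi/4$, then*

$$|\chi_k(t)|\le1,\qquad|1-\chi_k(t)|\le C\,\frac{1-|\chi_k(t)|}{\cos2\phi},\qquad\Lambda_Q|\beta_Q(t)|\le C\sqrt{\frac{d_Q}{\operatorname{Re}t^2}} .$$

*Proof.* Cells with $\lambda_k=0$ can be ignored. Write $\chi_k=1-h_0h_1$, where $h_a=1-e^{-x_at}$ and $x_0,x_1\in[\epsilon\lambda_k,\lambda_k]$. Then $1/h_a=(1+A_a)/2$ with $A_a=\coth(x_at/2)$. If $x_at=\xi+i\eta$, then $|\eta|<\xi$ and

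$$A_a=\frac{\sinh\xi-i\sin\eta}{\cosh\xi-\cos\eta}.$$

Because $|\sin\eta|/\sinh\xi\le|\eta|/\xi$, we have $|\arg A_a|\le|\phi|$. Because $1-\cos\eta\le\cosh\xi-1\le\sinh\xi$, we have $\operatorname{Re}A_a\ge1/2$. Therefore

$$1-|\chi_k|^2=|h_0h_1|^2\Big(2\operatorname{Re}\frac1{h_0h_1}-1\Big)\ge\tfrac12|h_0h_1|^2|A_0A_1|\cos2\phi .$$

Put $y_k=\min(1,\lambda_k|t|)$. Then $|h_a|^2|A_a|=|1-e^{-2x_at}|\ge cy_k$, so $1-|\chi_k|\ge cy_k^2\cos2\phi$. Together with $|h_0h_1|\le4y_k^2$, this proves the first two claims.

Expanding $\chi_k$ also gives $|\chi_k|\le3e^{-\epsilon\lambda_k|t|/2}$. Hence $\lambda_k|\chi_k|^{1/2}\le Cy_k/|t|$. With $S=\sum_{z_k\in Q}y_k^2$, Cauchy–Schwarz yields

$$\Lambda_Q|\beta_Q|\le|\beta_Q|^{1/2}\sum_{z_k\in Q}\lambda_k|\chi_k|^{1/2}\le\frac{C\sqrt{d_QS}}{|t|}\,e^{-cS\cos2\phi}\le\frac{C\sqrt{d_Q}}{|t|\sqrt{\cos2\phi}}.$$

Finally, $|t|^2\cos2\phi=\operatorname{Re}t^2$. ∎

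**Proof of Theorem 2.** The event $n_1+n_2>n$ has probability at most $2/n$. We may therefore work with two independent Poisson samples.

*Step 1: reduction.* The statistic $(4/n)\sum_kN_k\tau_k$ has mean $\tau$ and variance at most $4/n$. By Lemma 6, $\sum_kN_kI_k(D_k-\tau_k)$ has second moment at most $Cn$. Define

$$\mathcal E(t)=\sum_ku_k\{\widehat f(z_k;t)-f(z_k)\}.$$

The risk is then at most

$$\frac Cn+\frac C{n^2}\Big[\Big\{\sum_ic_iE\mathcal E(t_i)\Big\}^2+C_*^{2K}\max_i\operatorname{Var}\mathcal E(t_i)\Big].\tag{1}$$

Fix $t\in[1/2,1]$ and $Q\subseteq\mathcal Z$. Let $U_Q=\sum_{z_k\in Q}u_k$ and $S_Q=\sum_{z_k\in Q}\min(1,\lambda_k^2)$. Let $J_Q$ count the cells of $Q$ that are crossed in the thinned second sample. Lemma 6 gives $EU_Q^2\le Cd_Q(1+S_Q)$ and $EJ_Q\ge cS_Q$. Since $J_Q$ is a sum of independent indicators,

$$E\frac1{1+J_Q}=\int_0^1Ex^{J_Q}\,dx\le\int_0^1e^{-(1-x)EJ_Q}\,dx\le\frac C{1+S_Q}.$$

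The two samples are independent, so

$$E\frac{U_Q^2}{1+J_Q}\le Cd_Q.\tag{2}$$

*Step 2: subgroups.* Use the single partition of $\{1,\dots,s\}$ into points. The contributions of different subgroups to $\mathcal E(t)$ are independent. Given the counts, the mean squared error of $\widehat f(j;t)$ is at most $4/(1+J_{\{j\}})$. Thus (2) gives $\operatorname{Var}\mathcal E(t)\le Cd$.

The mean is

$$E\mathcal E(t)=-\sum_jf(j)\,EU_{\{j\}}\,\beta_{\{j\}}(t),\qquad EU_{\{j\}}\le\Lambda_{\{j\}}.$$

Substitute the principal square root $t=\sqrt w$. By Lemma 7, the resulting holomorphic function is bounded by $C\sqrt{sd/\operatorname{Re}w}$. Lemma 1(a) therefore bounds the bracket in (1) by $C(sd/K+C_*^{2K}d)$. Take $K=1+\lfloor c\log s\rfloor$ with $c$ small. This proves (a), with the minimum against one supplied by clipping.

*Step 3: Hölder variance.* Put $\theta=\alpha/q<1/2$. Use the dyadic partitions of levels $0,\dots,L$, where $L$ is the least nonnegative integer with $2^{-\alpha L}\le1/\bar n$. Thus $L\le C\log(e\bar n)$.

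Split $\mathcal E(t)$ according to the dyadic cube selected in step 3 of Algorithm 2. Contributions of different cubes at the same level depend on disjoint cells and are independent.

A cube of level below $L$ serves only units in those children $Q$ for which $J_Q=0$. Given the counts, each imputation has bounded mean squared error. By (2), the variance at such a level is at most $Cd$. The same bound applies to the contribution from the event that no cell is crossed.

At level $L$, the conditional second moment contributed by $Q$ is at most $U_Q^2\{4/(1+J_Q)+\bar n^{-2}\}$. The expectations sum to at most $C(d+n^2/\bar n^2)\le Cd$. Adding standard deviations across levels gives

$$\operatorname{Var}\mathcal E(t)\le Cd\log^2(e\bar n).$$

*Step 4: Hölder bias.* Fix $z$, and let $Q_l$ be its dyadic cube of level $l$. Consider orderings $k_1,\dots,k_d$ that list the cells of $Q_L$ first, then those of $Q_{L-1}\setminus Q_L$, and so on. The imputation $\widehat f(z;t)$ is the average, over these orderings, of the contrast in the first crossed cell. For one ordering, the bias is

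$$\sum_i\{f(z_{k_i})-f(z)\}(1-\chi_{k_i})\prod_{j<i}\chi_{k_j}\ -\ f(z)\beta_{Q_0}.$$

This is entire in $t$. Put $t=\sqrt w$, so that $1/\cos2\phi=|w|/\operatorname{Re}w$.

By the second bound of Lemma 7, the absolute values can be summed by telescoping. The cells in $Q_{l-1}\setminus Q_l$ contribute at most $C2^{-\alpha l}|\beta_{Q_l}|\,|w|/\operatorname{Re}w$. The cells in $Q_L$ contribute at most $C\bar n^{-1}|w|/\operatorname{Re}w$.

Now take $z=z_k$, multiply by $Eu_k\le\lambda_k$, and sum over $k$. This writes the extension of $E\mathcal E(\sqrt w)$ as a sum $F_1+F_2$ of holomorphic functions. The part from the finest cubes satisfies $|F_2|\le C(n/\bar n)|w|/\operatorname{Re}w$.

There are $2^{ql}$ cubes at level $l$. Lemma 7 and Cauchy–Schwarz bound the sum of $\Lambda_Q|\beta_Q|$ over them by $C\min\{n,(2^{ql}d/\operatorname{Re}w)^{1/2}\}$. Hence

$$|F_1(w)|\le\frac{Cn|w|}{\operatorname{Re}w}\sum_{l\ge0}2^{-\alpha l}\min\Big\{1,\Big(\frac{2^{ql}}{\bar n\operatorname{Re}w}\Big)^{1/2}\Big\}\le\frac{Cn|w|}{\operatorname{Re}w}(\bar n\operatorname{Re}w)^{-\theta}.$$

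The last step sums two geometric series, using $0<\alpha<q/2$.

Apply Lemma 1(b) to $F_1$ with exponent $\theta$ and to $F_2$ with exponent zero. Since $\bar n\le n$, the bound (1) is at most

$$C\big\{(\bar nK)^{-2\theta}+C_*^{2K}\log^2(e\bar n)/\bar n\big\}.$$

Take $K=1+\lfloor c\log\bar n\rfloor$ with $c$ sufficiently small. This proves (b), because $2\theta<1$. ∎

## B Proofs for lower bounds

Every observed law below extends to a law satisfying Assumption 1, by drawing the potential outcomes independently of $A$ given $X$.

**Proof of Lemma 2.**

*Step 1: polynomial extrapolation.* For each $x_0\in[0,1)$ there is a finitely supported signed measure on $[1,K^2]$, of norm at most five, that integrates every polynomial of degree at most $K$ to its value at $x_0$. To construct it, use Lagrange interpolation at the $K+1$ Chebyshev extreme points of the interval. The weights alternate in sign, so the sum of their absolute values equals the absolute value at $x_0$ of the rescaled Chebyshev polynomial. This is at most

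$$\frac12\Big\{\Big(\frac{K+1}{K-1}\Big)^K+\Big(\frac{K-1}{K+1}\Big)^K\Big\}\le5 .$$

*Step 2: one cell.* Put $a=1/(10K)$. Both hypotheses imply $\lambda_0\le a/10$ and $B\lambda_0^2\le1/400$. Rescale Step 1 to obtain a measure $\eta$ on $[a,K/10]$ that evaluates polynomials at $\lambda_0$. Define

$$\zeta(d\lambda)=(\lambda_0/\lambda)^2\eta(d\lambda),\qquad\beta=\lambda_0^{-1}\int\lambda\,d|\zeta|,\qquad\nu=\delta_{\lambda_0}-\zeta+\zeta(\mathbb R)\delta_0,$$

where $\delta_x$ denotes a point mass. These satisfy

$$\|\zeta\|\le5(\lambda_0/a)^2,\qquad10\|\zeta\|\le\beta\le5\lambda_0/a\le\tfrac12,\qquad\int\lambda^2d|\zeta|\le5\lambda_0^2 .$$

Write $m_j=\int\lambda^jd\nu$. Then $m_0=1$, $m_1\in[\lambda_0/2,3\lambda_0/2]$, and $m_j=0$ for $2\le j\le K+2$. For larger $j$, we have $|m_j|\le6\lambda_0^2(K/10)^{j-2}$.

Let $\mathsf q=\int\mathrm{Poi}(\lambda)\,d\nu$. Expanding the Poisson probabilities in powers of $\lambda$ gives

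$$\|\mathsf q-\mathrm{Ber}(m_1)\|\le\sum_{j>K+2}\frac{2^j|m_j|}{j!}\le24\lambda_0^2\sum_{i>K}(e/5)^i\le30\lambda_0^2e^{-K/2}.$$

It follows that

$$\|\mathsf q^{\otimes B}-\mathrm{Ber}(m_1)^{\otimes B}\|\le e^{-K/2},\qquad1\le\|\mathsf q\|^B\le2.\tag{3}$$

*Step 3: case (i).* Take $\Gamma=\nu^{\otimes B}$. Here $\|\nu\|\le1+2\|\zeta\|\le1+1/(10B)$, so $\|\Gamma\|\le2$. Also $\int\Lambda\,d\Gamma=Bm_1$ and $\int\Lambda^2d|\Gamma|\le12B^2\lambda_0^2$. The collision bound follows from (3).

*Step 4: case (ii).* The signed measure

$$\nu'=|\zeta|-\beta\delta_{\lambda_0}+(\beta-\|\zeta\|)\delta_0$$

has zero mass and zero mean. For $u\in[1,K^2]$, the measure $\nu_u=\nu+u\nu'$ is a probability measure, by three checks:

- its atom at $\lambda_0$ is $1-u\beta\ge1-50K^3\lambda_0\ge0$;
- its restriction to $[a,K/10]$ is $u|\zeta|-\zeta\ge0$;
- its atom at zero is at least $\beta-2\|\zeta\|\ge0$.

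Its mean is $m_1$, and its second moment is at most $11K^2\lambda_0^2$.

Let $\eta'$ be the measure from Step 1 with $x_0=0$, and put $\Gamma=\int\nu_u^{\otimes B}\,\eta'(du)$. It has mass one, norm at most five, and $\int\Lambda\,d\Gamma=Bm_1$. Since $B\ge K^2$,

$$\int\Lambda^2d|\Gamma|\le5(B^2m_1^2+11BK^2\lambda_0^2)\le70B^2\lambda_0^2 .$$

Let $\mathsf q'=\int\mathrm{Poi}(\lambda)\,d\nu'$. For all $\lambda\ge0$, we have $\|\mathrm{Poi}(\lambda)-(1-\lambda)\delta_0-\lambda\delta_1\|\le2\lambda^2$. Because $\nu'$ annihilates affine functions,

$$\|\mathsf q'\|\le2\int\lambda^2d|\nu'|\le11\lambda_0^2.$$

The count law under $\nu_u^{\otimes B}$ is $(\mathsf q+u\mathsf q')^{\otimes B}$. By (3), the coefficient of $u^j$ has norm at most $2(11B\lambda_0^2)^j/j!$. Integration against $\eta'$ keeps the constant term and removes the terms of degrees $1,\dots,K$. Since $11B\lambda_0^2K^2\le K/10$, the remaining terms have total norm at most

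$$10\sum_{j>K}(e/10)^j\le4e^{-K}.$$

Combining this with (3) proves the collision bound. ∎

**Proof of Lemma 3.** Define two priors, indexed by $h\in\{0,1\}$, independently across blocks. In block $j$, draw an intensity vector from $|\Gamma|/\|\Gamma\|$. Put $\omega_j=h$ if that vector has positive $\Gamma$-weight, and $\omega_j=1-h$ otherwise. Then draw the $B$ types independently from $\mathsf T_{j\omega_j}$. Give the additional cell intensity $100n$, and let the cell masses be the normalized intensities.

*Step 1: the experiments are close.* Observe independent Poisson numbers of records in the cells, with the stated intensities. Conditional on $\omega_j$ and the counts, the records in block $j$ do not depend on the intensities. If all counts in the block are at most one, their law does not depend on $\omega_j$ either.

The difference between the two block laws is obtained by integrating the difference of these conditional laws against the signed count law of Lemma 2, and dividing by $\|\Gamma\|\ge1$. Its total variation distance is therefore at most $5e^{-K/2}$. For the whole experiment, the distance is at most $5se^{-K/2}\le0.05$.

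*Step 2: the targets are separated.* Let $U=\sum\lambda_k\tau_k$ and $V=\sum\lambda_k$, summed over the blocks. If $\tau_*$ is the effect in the additional cell, then

$$\tau=\Psi(U,V):=\frac{U+100n\tau_*}{V+100n}.$$

Lemma 2 gives

$$E_1U-E_0U\ge\gamma sB\lambda_0/10,\qquad E_0V=E_1V\le9n.$$

It also bounds the variances of $U$ and $V$ by $70s(B\lambda_0)^2$.

Put $\bar\tau_h=\Psi(E_hU,E_hV)$. Then $\Delta:=\bar\tau_1-\bar\tau_0\ge\gamma sB\lambda_0/(1090n)$. On the convex set $\{|U|\le V\}$, both partial derivatives of $\Psi$ are at most $1/(100n)$ in absolute value. If $C_0$ is large enough, Chebyshev's inequality gives $|\tau-\bar\tau_h|\le\Delta/4$ with prior probability at least $0.95$.

*Step 3: testing.* Given the parameters, the records in random order form an independent sample whose size is Poisson with mean at least $100n$. There are fewer than $n$ records with probability at most $0.02$. Apply the estimator to the first $n$ records and choose the nearer of $\bar\tau_0$ and $\bar\tau_1$.

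Suppose that the estimator erred by $\Delta/4$ or more with probability below $0.4$ under every law in the lemma. The two error probabilities of this test would then sum to less than $2(0.4+0.05+0.02)=0.94$. By Step 1, they sum to at least $0.95$, a contradiction. ∎

**Proof of Theorem 3.** For $|y|\le\kappa$, let $\mathsf T(y)$ be the distribution of the type

$$\pi=\tfrac12+\kappa\xi,\qquad\mu_a=y\Big(a-\frac12-\frac\xi{4\kappa}\Big),\tag{4}$$

where $\xi$ is a uniform random sign. This type has effect $y$ and satisfies $|\mu_a|\le|y|/(2\kappa)\le1/2$. Moreover,

$$E\pi=\tfrac12,\qquad E[\pi\mu_1]=E[(1-\pi)\mu_0]=0.$$

Thus the law of one observation does not depend on $y$.

*Step 1: the baseline.* Take uniform cell masses, and draw all types independently from $\mathsf T(y)$, or all from $\mathsf T(0)$. Given $X_1,\dots,X_n$, cells containing one observation contribute no Kullback–Leibler divergence. By convexity, every other observation contributes at most $y^2/\kappa^2$. The expected number of those observations is at most $\min(n,\bar n)$.

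Choose $y^2=(\kappa^2/4)\min\{1,\max(1/n,1/\bar n)\}$. The divergence is at most $1/4$, and the targets differ by $|y|$. Le Cam's two-point bound gives $\mathsf R_{n,d}(\mathcal F)\ge cb_{n,d}$.

*Step 2: exact levels.* Let $C_1$ be a large absolute constant. If $\gamma^2D\le C_1$, the remaining claims follow from Step 1, since $\gamma\le1$. Assume otherwise, so that $D>C_1$.

Put $s=D-1$, $B=\lfloor d/D\rfloor$ and $K=\lceil2\log(100s)\rceil$. Give block $j$ the modifier $x_j$ and the confounded pair $(\mathsf T(y_j^0),\mathsf T(y_j^1))$. Give the additional cell the modifier $x_D$ and the type (4) with $y=y_D^0$ and $\xi=1$. Unused cells have mass zero.

Choose $\lambda_0$ as large as condition (i) of Lemma 2 and the constraint $sB\lambda_0\le n$ allow. By Lemma 3, any estimator errs by at least $\Delta_*=c_0\gamma sB\lambda_0/n$ with probability at least $0.4$ under some law, and

$$\Delta_*^2\asymp\gamma^2\min\Big\{1,\frac{Dd}{n^2\log^2(eD)}\Big\}.$$

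If $d\ge D\log^5(eD)$, then $B\ge K^2$ and $B\ge cK^5$, provided $C_1$ is large. Condition (ii) then permits $\lambda_0\asymp(BK)^{-1/2}$, subject again to the mass constraint. This replaces $\log^2(eD)$ by $\log(eD)$.

*Step 3: returning to $\mathcal F$.* In each law of Step 2, set $\omega_D=0$ and replace $y_j^{\omega_j}$ in (4) by $f_\omega(x_j)$. The new law belongs to $\mathcal P(\mathcal F,\mathbf z)$. Its target moves by at most $\delta_n$, and its $n$-sample law moves by at most $n\delta_n/(2\kappa)=0.05$ in total variation.

If $\Delta_*\ge2\delta_n$, the risk is therefore at least $0.35(\Delta_*/2)^2$. Otherwise $\Delta_*^2\le1/n$, and Step 1 suffices. ∎

**Proof of Lemma 4.** The grid has at most $H=20n+1$ levels in $[-\kappa,\kappa]$. A *box* consists of a set of coordinates and, at each of them, two grid levels at least $\gamma$ apart. A set of vectors *realizes* the box if every choice of levels occurs among its restrictions. Let $\mathsf n(W)$ count the boxes realized by $W$, including the empty box.

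We claim that $|W|\ge(3mH^2)^h$ implies $\mathsf n(W)\ge2^h$. This is clear for $h=0$. For $h\ge1$, form at least $|W|/3$ disjoint pairs from $W$. Each pair differs by at least $\gamma$ in some coordinate. At least $|W|/(3mH^2)$ pairs therefore share a coordinate $j$ and two levels $y^0,y^1$ with this property.

Let $W_a=\{w\in W:w_j=y^a\}$. The induction hypothesis applies to both sets, and no box realized by either uses coordinate $j$. Every such box is realized by $W$. A box realized by both gives a further box of $W$, obtained by adjoining $(j,y^0,y^1)$. Thus

$$\mathsf n(W)\ge\mathsf n(W_0)+\mathsf n(W_1)\ge2^h .$$

Let $D$ be the largest dimension of a realized box. Then $\mathsf n(W)\le(1+mH^2)^D$. Taking $h=\lfloor\log|W|/\log(3mH^2)\rfloor$ gives $\log|W|\le C(D+1)\log^2(emn)$. If $|W|\ge2$, then $D\ge1$, so $D+1$ may be replaced by $D$. The case $|W|=1$ is trivial. A realized box is a cube in the sense of Definition 3. ∎

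## C Proofs of the main results

**Proof of Theorem 4.** The upper bracket is Theorem 1. For the lower bounds, we may assume that every function is bounded by $\kappa$. Indeed, if $\kappa\mathcal F\subseteq\mathcal F$, pass to the union of $\kappa\mathcal F$ and the required constants. This reduces the Gaussian averages by at most a factor $\kappa$.

*Step 1: the lower bracket.* Theorem 3 supplies the term $b_{n,d}$, which settles the case $d>n^2$. Assume $d\le n^2$ and put $m=m_{n,d}\le n\wedge d$.

Choose $m$ points with Gaussian average at least $\mathfrak G_m/2$, and let $V$ be the rounded restriction from Lemma 4. Rounding changes the average by at most $\delta_n$. Let $W_i$ be a maximal $2^{-i}$-separated subset of $V$ in sup-norm. Then $|W_0|=1$, and $W_i=V$ once $2^{-i}\le\delta_n$.

Link each point of $W_i$ to a point of $W_{i-1}$ within distance $2^{1-i}$. The Gaussian maximal inequality along these chains gives

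$$\sqrt m\,\mathfrak G_m\le C\Big\{1+\log(en)\max_i2^{-i}\sqrt{\log|W_i|}\Big\}.$$

By Lemma 4, there is therefore a $(D,\gamma)$-cube with $D\le m$ and

$$m\mathfrak G_m^2\le C\{1+\gamma^2D\log^4(en)\}.$$

Since $m\ge(n\wedge d)^2/d$, it follows that

$$\rho_{n,d}^2\le C\frac d{n^2}\{1+\gamma^2D\log^4(en)\}.$$

Also $Dd\le2n^2$ and $D\le n$. Theorem 3 thus gives $\mathsf R_{n,d}\ge c\gamma^2Dd/\{n^2\log^2(en)\}$, which is trivial if $D=0$. Together with the baseline, this proves the lower bracket.

*Step 2: the two cases.* The sequence $m\mathfrak G_m$ is subadditive. Hence $\mathfrak G_m$ converges to $g_*=\inf_m\mathfrak G_m$, and exactly one of the two conditions holds.

*Step 3: case (a).* The baseline makes $d_n=o(n^2)$ necessary. Conversely, suppose that $d_n=o(n^2)$, so that $b_{n,d_n}\to0$. Along any subsequence on which $m_{n,d_n}\to\infty$, we have $\rho_{n,d_n}\to0$. Along any subsequence on which $m_{n,d_n}$ is bounded, $d_n$ is bounded and $\rho_{n,d_n}\le d_n/n\to0$. Theorem 1 now gives consistency.

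*Step 4: case (b).* The upper bound is Fact 1. For the lower bound, the baseline suffices when $n$ is bounded or $d>n^2$. So let $n$ be large and $d\le n^2$.

Choose $m=n^3$ points with Gaussian average at least $3g_*/4$. Let $W$ be a maximal $(g_*/4)$-separated subset of the rounded restriction. Then

$$\frac{3g_*}4\le\frac{g_*}4+\delta_n+\sqrt{\frac{2\log(2|W|)}m}.$$

Thus $\log|W|\ge cg_*^2n^3$. For large $n$, Lemma 4 gives a cube with gap $g_*/4$ and dimension at least $n^2$. Restrict it to $d$ coordinates and apply Theorem 3. Since $\log(ed)\le2\log(en)$, the risk is at least $cg_*^2r_{n,d}$. ∎

**Proof of Theorem 5.** The upper bounds are Theorem 2. The class $\mathcal S_s$ has an $(s,\kappa)$-cube, so Theorem 3 proves (a).

For (b), let $h=\lfloor\{\bar n\log(e\bar n)\}^{1/q}\rfloor$. Take the $D=h^q$ points $x_j$ of the grid with spacing $1/h$ in $[0,1)^q$. The functions

$$f_\omega(z)=\kappa\max_j\ \omega_j\big(h^{-\alpha}-\|z-x_j\|_\infty^\alpha\big)_+$$

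belong to $\mathcal H_{\alpha,q}$ and form a $(D,\kappa h^{-\alpha})$-cube.

Here $D\asymp\bar n\log(e\bar n)$. The assumption $d\ge n\log^3(en)$ gives $D\le n$ and

$$D\log^5(eD)\le\bar n\log^6(en)\le d.$$

The stronger bound of Theorem 3 applies, and its minimum is bounded away from zero. The risk is therefore at least $ch^{-2\alpha}$, as required. ∎

**Proof of Proposition 1.** The upper bound is Fact 1. Since $g(x)-x$ is not constant, two cells can be given different fixed effects. Estimating their relative mass gives the lower bound $c/n$.

For the other term, consider the types $(\pi,x,g(x))$ with $\pi\in\{\epsilon,1-\epsilon\}$. The law of one observation is determined by the means of

$$1,\qquad\pi,\qquad(1-\pi)x,\qquad\pi g(x).$$

The function $g(x)-x$ is not in their linear span. Such an identity would be affine in $\pi$, so it would extend to $\pi=0$ and force $g$ to be affine.

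By linear algebra, some finitely supported signed measure annihilates these four functions and has positive integral against $g(x)-x$. Its positive and negative parts have equal mass. After normalization they form a $\gamma$-confounded pair, with $\gamma>0$ depending only on $g$ and $\epsilon$.

For $d$ above a constant, apply Lemma 3 with

$$B=1,\qquad s=d-1,\qquad\lambda_0=\min\{1/(100K),\,n/s\},$$

and give the additional cell any type of the above form. The risk is at least $c\min\{1,d^2/(n^2\log^2(ed))\}$.

For $d\le n^2$, use $\log(ed)\le2\log(en)$. For $d>n^2$, the minimum is bounded away from zero. For bounded $d$, the term $1/n$ suffices. Together these cases give the lower bound $cr_{n,d}$. ∎

## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

T. B. Armstrong and M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89(3):1141–1177, 2021.

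CausalSmith. A minimax bracket for average treatment effect estimation with discrete adjustment and bounded heterogeneity. Manuscript, August 27, 2026.

D. L. Donoho. Statistical estimation and optimal recovery. *The Annals of Statistics*, 22(1):238–270, 1994.

Z. Gao and Y. Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. In *Advances in Neural Information Processing Systems*, 2020.

I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.

S. Greenland, J. M. Robins, and J. Pearl. Confounding and collapsibility in causal inference. *Statistical Science*, 14(1):29–46, 1999.

D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *The Annals of Statistics*, 49(6):3206–3227, 2021.

N. Kallus. Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21(62):1–54, 2020.

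E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics*, 52(2):793–816, 2024.

S. Kwon and L. Sun. Estimating treatment effects under bounded heterogeneity. arXiv:2510.05454, 2025.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113(47):13283–13288, 2016.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47(2):857–883, 2019.

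Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
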